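# The Complexity of Maximum Entropy Sampling with Sparse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko, Lee and Queyranne proved NP-hardness for three problems on the principal minors of a positive definite matrix of order $n$: maximization with a prescribed size $s$, maximization with no size constraint, and minimization with a prescribed size. We prove that all three remain NP-hard for pentadiagonal matrices arbitrarily close to the identity, with rational entries written in binary. All three are polynomially solvable for tridiagonal matrices. For the two maximization problems, we then classify every class of support graphs that is closed under topological minors. Unless P = NP, exactly one of four cases occurs: the problems are polynomially solvable; they are NP-hard but have a fully polynomial approximation scheme; they can be approximated within $(1+\varepsilon)^s$ for every $\varepsilon>0$, but within $\exp(n^{1-\varepsilon})$ for no $\varepsilon>0$; or they cannot be approximated within $c^n$ for some $c>1$. The algorithms need no bound on the condition number.

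---

When only some of $n$ correlated Gaussian variables can be observed, a natural choice is a subset of greatest entropy. If $A$ is the covariance matrix, this means choosing a set $S$ for which the principal minor $\det A[S]$ is largest. The same problem arises as the search for the most likely outcome of a determinantal point process. Variables that are far apart in space or time are often modeled as uncorrelated, so that $A$ is sparse. For instance, matrices of small bandwidth arise in change-point detection (Zhang and Ou 2016). We ask how much sparsity helps.

Theorem 1 of Ko, Lee and Queyranne (1995) states that maximizing $\det A[S]$ is NP-hard with or without a constraint $|S|=s$. It also states that minimizing is NP-hard with that constraint and polynomially solvable without it. Later work on general matrices has concentrated on approximation. Constrained maximization is NP-hard to approximate within $c^s$ for some $c>1$ (Çivril and Magdon-Ismail 2013, Di Summa et al. 2015), and Nikolov (2015) achieves the ratio $e^{s+o(s)}$. Ohsaka (2022a) proves exponential inapproximability for unconstrained maximization.

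Less is known about sparse matrices. Al-Thani and Lee (2023) solve constrained maximization by dynamic programming when $A$ is tridiagonal, and when its support graph is a spider with a bounded number of legs. Ohsaka (2022b) proves NP-hardness when the support graph is a star. To our knowledge, the complexity was unknown for every fixed bandwidth greater than one, and for trees of bounded degree. For a different criterion, mean squared prediction error, Mahalanabis and Štefankovič (2012) give approximation schemes for Gaussian Markov random fields of bounded treewidth. For general fields, their running time depends on the condition number.

We strengthen the theorem of Ko, Lee and Queyranne in two ways. First, we show that each of its three hardness statements holds at bandwidth two, which is the least possible unless P = NP. Second, for maximization over a class of support graphs closed under topological minors, we determine when exact solution is possible in polynomial time, when the ratio $1+\varepsilon$ is, and when the ratio $(1+\varepsilon)^s$ is, again assuming P $\ne$ NP. In particular, the entropy can be maximized to within $\varepsilon$ on graphs of bounded treewidth, and to within $\varepsilon s$ on planar graphs.

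Section 1 fixes notation. Section 2 states the two theorems and proves their hardness assertions. Section 3 develops an upper bound on principal minors that is stable under the deletion of a few indices. Section 4 gives the algorithms, and Section 5 contains remarks.

## 1. DEFINITIONS AND NOTATION

Let $N=\{1,\dots,n\}$. An input matrix $A$ is symmetric, positive definite and rational, with entries written in binary. We write $A[S,T]$ for the submatrix with rows $S$ and columns $T$, and put $A[S]=A[S,S]$ and $\det A[\emptyset]=1$. The Schur complement of $A[R]$ in $A$ is $A/R$. The $i$th greatest eigenvalue is $\lambda_i(A)$, and $\sigma_j(A)$ is the sum of the principal minors of order $j$. Logarithms are natural.

A set $F\subseteq N$ of forced indices is given. Problem $\mathbf P(\max,\cdot)$ asks for a set $S\supseteq F$ that maximizes $\det A[S]$. Problem $\mathbf P(\max,\|)$ adds the constraint $|S|=s$, and $\mathbf P(\min,\|)$ is the corresponding minimization problem. A maximization algorithm has *ratio* $\theta$ if it returns a feasible set whose determinant is at least $1/\theta$ times the optimum. An *FPTAS* achieves ratio $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. We always take $0<\varepsilon\le1$.

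The *support graph* $G(A)$ has vertex set $N$ and an edge $ij$ whenever $i\ne j$ and $A_{ij}\ne0$. The matrix is *tridiagonal* if $A_{ij}=0$ for $|i-j|>1$, and *pentadiagonal* if $A_{ij}=0$ for $|i-j|>2$. A *star* is a graph $K_{1,d}$. A *comb* with $h$ teeth is a path on $h$ vertices with one new leaf attached to each vertex. A graph is *subcubic* if all its degrees are at most three. A graph is a *topological minor* of $G$ if some subdivision of it is a subgraph of $G$.

We use the following results from graph theory.

* **(G1)** A subcubic minor of a graph is also a topological minor of it (see Diestel 2017).
* **(G2)** The graphs that exclude a fixed planar minor have bounded treewidth (Robertson and Seymour 1986). For bounded treewidth, a tree decomposition of least width can be found in polynomial time (Bodlaender 1996).
* **(G3)** The graphs that exclude a fixed minor have bounded chromatic number (see Diestel 2017). For each $\eta>0$, one can delete at most $\eta n$ vertices from such a graph, in polynomial time, so that every remaining component has size bounded in terms of $\eta$ and the minor (Alon, Seymour and Thomas 1990).

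## 2. COMPLEXITY

**Theorem 1.** *Fix $\delta>0$. The problems $\mathbf P(\min,\|)$, $\mathbf P(\max,\cdot)$ and $\mathbf P(\max,\|)$ are NP-hard even if $F=\emptyset$, the matrix $A$ is pentadiagonal, and each row of $A-I$ has absolute sum at most $\delta$.*

**Theorem 2.** *Let $\mathcal G$ be a class of graphs closed under topological minors. Consider either $\mathbf P(\max,\cdot)$ or $\mathbf P(\max,\|)$, restricted to matrices with $G(A)\in\mathcal G$.*

i. *If $\mathcal G$ omits some star and some comb, the problem is solvable in polynomial time, and so is $\mathbf P(\min,\|)$. Otherwise the maximization problem is NP-hard.*

ii. *If $\mathcal G$ omits some planar subcubic graph, the problem has an FPTAS. Otherwise, for every fixed $\varepsilon>0$, it is NP-hard to achieve ratio $\exp(n^{1-\varepsilon})$.*

iii. *If $\mathcal G$ omits some subcubic graph, then ratio $(1+\varepsilon)^s$ can be achieved in polynomial time for every fixed $\varepsilon>0$. Here, for $\mathbf P(\max,\cdot)$, $s$ is the size of an optimal set. Otherwise it is NP-hard to achieve ratio $c^n$, where $c>1$ is an absolute constant.*

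*The algorithms allow any $F$, and the hardness assertions hold with $F=\emptyset$.*

Combs are planar and subcubic, so the three conditions are nested and give four cases. Part i includes all three problems on tridiagonal matrices.

Some pieces of Theorem 2 are close to earlier work. The algorithm in part i extends that of Al-Thani and Lee, and the hardness of $\mathbf P(\max,\|)$ on stars is due to Ohsaka (2022b). The hardness assertions in parts ii and iii adapt the stable set reduction of Ko, Lee and Queyranne.

We begin with two lemmata. The first encodes a quadratic function in a Schur complement.

**Lemma 1.** *Let $Z$ be positive definite of order $p$, let $W$ be a $p\times r$ matrix, and let $E$ be symmetric of order $r$ with zero diagonal. Let $c\in\mathbb R^r$, $0<\rho<1$ and $0\le m\le r$. For $X\subseteq\{1,\dots,r\}$, put*

$$\Phi(X)=\sum_{i\in X}c_i-\sum_{i,j\in X,\ i<j}E_{ij}^2 .$$

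*Let $H\ge2$ be an integer bounding $p$, $r$, $1/\rho$ and the absolute values of the entries of $Z,Z^{-1},W,E,c$. Put $t=H^{-K}$, where $K$ is a sufficiently large absolute constant. Let $A$ be a symmetric matrix whose entries are within $t^6$ of those of*

$$\begin{pmatrix}Z&tW\\ tW^T& I+t^2(W^TZ^{-1}W+E)+t^4\operatorname{Diag}(c)\end{pmatrix}.\tag{1}$$

*Call the first $p$ indices auxiliary, and the others items. Then $A$ is positive definite, and each row of $A-(Z\oplus I)$ has absolute sum at most $\rho$. Moreover:*

a. *If $Z\succeq(1+\rho)I$, every optimal set for $\mathbf P(\max,\cdot)$ consists of all auxiliary indices and a set $X$ of items that maximizes $\Phi$ to within $1/10$. The same holds for $\mathbf P(\max,\|)$ with $s=p+m$, with $\Phi$ restricted to $m$-element sets.*

b. *If $Z\preceq(1-\rho)I$, every optimal set for $\mathbf P(\min,\|)$ with $s=p+m$ consists of all auxiliary indices and a set $X$ that minimizes $\Phi$ over $m$-element sets to within $1/10$.*

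**Proof.** All implied constants in this proof are absolute and independent of $K$. The eigenvalues of $Z\oplus I$ are at least $H^{-2}$, and the entries of $A-(Z\oplus I)$ have absolute value at most $tH^{O(1)}$. This gives the first two assertions. It also shows that, if $S_0$ is the auxiliary part of $S$, then

$$\log\det A[S]=\log\det Z[S_0]+O(tH^{O(1)}).$$

The inverse of $Z/S_0$ is a principal submatrix of $Z^{-1}$. So the eigenvalues of $Z/S_0$ lie between the extreme eigenvalues of $Z$. Omitting any auxiliary index therefore makes $\log\det Z[S_0]$ worse than $\log\det Z$ by at least $\rho/2\ge1/(2H)$, in either case. Hence optimal sets contain all auxiliary indices.

The Schur complement of $Z$ in (1) is $I+t^2E+t^4\operatorname{Diag}(c)$. For symmetric $M$ of order at most $r$ with $\|M\|\le1/2$,

$$\log\det(I+M)=\operatorname{tr}M-\tfrac12\operatorname{tr}M^2+O(r\|M\|^3).$$

Thus, if $S$ consists of all auxiliary indices and the items $X$, then

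$$\log\det A[S]=\log\det Z+t^4\Phi(X)+O(t^6H^{O(1)}).$$

The error term includes the effect of perturbing the entries. It is less than $t^4/20$ when $K$ is large. ∎

In our applications, $\log H$ is polynomial in the input size and the data involve only rational numbers and square roots. We can therefore compute a rational $A$ in polynomial time, keeping every zero entry of (1).

The second lemma lets a path of auxiliary indices produce prescribed interactions between distant items.

**Lemma 2.** *Let $0<\rho<1$, $\gamma>0$ and $\Gamma=(\rho^{|j-k|})_{0\le j,k\le r}$. Then $Z=\gamma\Gamma^{-1}$ is tridiagonal, and*

$$\gamma\,\frac{1-\rho}{1+\rho}\,I\preceq Z\preceq\gamma\,\frac{1+\rho}{1-\rho}\,I .$$

*Let $u_0,\dots,u_r$ be the unit vectors. Given $x,y\in\mathbb R^r$, let $W$ have columns*

$$w_i=\frac{x_i\rho^{i}(u_i-\rho u_{i-1})-\gamma y_i\rho^{1-i}(u_{i-1}-\rho u_i)}{1-\rho^2}\qquad(1\le i\le r).$$

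*Then $(W^TZ^{-1}W)_{ij}=-x_iy_j$ for all $i<j$.*

**Proof.** Direct multiplication shows that $(1-\rho^2)\Gamma^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and adjacent entries $-\rho$. Geršgorin's theorem gives the bounds on $Z$.

For $k\ge i$ we have

$$(u_i-\rho u_{i-1})^T\Gamma u_k=(1-\rho^2)\rho^{k-i},\qquad (u_{i-1}-\rho u_i)^T\Gamma u_k=0 .$$

Hence $w_i^T\Gamma u_k=x_i\rho^k$. If $j>i$, this applies to both $k=j-1$ and $k=j$, so

$$w_i^T\Gamma(u_j-\rho u_{j-1})=0,\qquad w_i^T\Gamma(u_{j-1}-\rho u_j)=x_i\rho^{j-1}(1-\rho^2).$$

It follows that $w_i^T\Gamma w_j=-\gamma x_iy_j$. ∎

The choice $\gamma_+=(1+\rho)^2/(1-\rho)$ puts $Z$ in case a of Lemma 1. The choice $\gamma_-=(1-\rho)^2/(1+\rho)$ puts it in case b.

**Proof of Theorem 1.** We reduce from SUBSET SUM: given positive integers $b_1,\dots,b_m,T$, decide whether some of the $b_k$ sum to $T$. Take $r=2m$ items, with weights $a_{2k-1}=b_k$ and $a_{2k}=0$. Write $a(X)=\sum_{i\in X}a_i$ and $L=T+\sum_i a_i$. Call $\{2k-1,2k\}$ a *couple*, and call a set a *transversal* if it contains exactly one item of each couple. If the answer is yes, some transversal has weight $T$. If it is no, no set of items has weight $T$.

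We take $Z$ and $W$ from Lemma 2, and we will arrange that

$$E_{ij}=x_iy_j\qquad\text{whenever } j\ge i+2.\tag{2}$$

The lower right block of (1) is then tridiagonal. Place item $i$ between auxiliary indices $i-1$ and $i$. In this order, $A$ is pentadiagonal. For either $\gamma=\gamma_+$ or $\gamma=\gamma_-$, each row of $A-I$ has absolute sum $O(\rho)$. We fix a rational $\rho$ that makes this at most $\delta$.

*Maximization.* Take $\gamma=\gamma_+$, $x_i=\sqrt{2a_i}$ and $y_i=\sqrt{a_i}$. Put $E_{ij}=x_iy_j$ for all $i<j$, and $c_i=2Ta_i-a_i^2$. Then

$$\Phi(X)=T^2-(a(X)-T)^2.\tag{3}$$

By Lemma 1, the items in an optimal solution of either maximization problem have weight $T$ if and only if the answer is yes.

*Minimization.* Take $\gamma=\gamma_-$, $M=10mL$, $x_i=\sqrt{M+a_i}$ and $y_i=\sqrt{M-a_i}$. For $i<j$, put $E_{ij}=0$ if $\{i,j\}$ is a couple, and $E_{ij}=x_iy_j$ otherwise. Then (2) holds, and outside the couples

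$$E_{ij}^2=M^2+M(a_i-a_j)-a_ia_j .$$

Let $d_i=m+1-2\lceil i/2\rceil$, and put

$$c_i=Md_ia_i+\tfrac12a_i^2-Ta_i .$$

Let $X$ be an $m$-element set that contains $\nu$ couples. The terms $M^2$ contribute $-M^2\left(\binom m2-\nu\right)$ to $\Phi(X)$. The other terms have total absolute value at most $2MmL+2L^2\le0.4M^2$. So every $m$-element set with $\nu\ge1$ has a value of $\Phi$ at least $0.2M^2$ above that of every transversal. The $m$-element sets with $\nu=0$ are exactly the transversals.

In a transversal, item $i$ has $m-\lceil i/2\rceil$ successors and $\lceil i/2\rceil-1$ predecessors. Therefore $\sum_{i<j}(a_i-a_j)=\sum_i d_ia_i$, with both sums taken over $X$. The terms linear in $M$ cancel, leaving

$$\Phi(X)=-M^2\binom m2-\tfrac12T^2+\tfrac12(a(X)-T)^2 .$$

By Lemma 1, the items in an optimal solution have weight $T$ if and only if the answer is yes. ∎

**Proof of the hardness assertions in Theorem 2.**

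*Part i.* Now $\mathcal G$ contains all stars or all combs, together with their subgraphs. We use the same items and the vector $c$ that gave (3). In both cases we let $E$ be the off-diagonal part of $-W^TZ^{-1}W$, so that no two items are adjacent in $G(A)$.

For stars, take $Z=(2)$, $\rho=1/2$ and $w_i=(2\sqrt2\,a_i)^{1/2}$. Then $E_{ij}^2=2a_ia_j$, and (3) holds.

For combs, take $Z=\gamma_+\Gamma^{-1}$ with $\rho=1-1/(20rL^2)$, and $w_i=(\sqrt2\,\gamma_+a_i)^{1/2}u_i$. Then $G(A)$ is a subgraph of a comb, and $E_{ij}^2=2a_ia_j\rho^{2|i-j|}$. So (3) holds with an error of at most $2r(1-\rho)L^2=1/10$.

In both cases, Lemma 1 shows that an optimal solution decides SUBSET SUM.

*Parts ii and iii.* Let $G$ be a subcubic graph with adjacency matrix $J_G$ and stability number $\alpha(G)$. Put $\beta=33/32$ and $A=\beta(I+J_G/4)$. This matrix is positive definite by diagonal dominance.

Given $S$, take a maximal matching in the subgraph induced by $S$. Each matched edge has principal minor $15\beta^2/16<1$, and the unmatched vertices form a stable set. Fischer's inequality gives $\det A[S]\le\beta^{\alpha(G)}$. A stable set of size $s$ has determinant $\beta^s$. So, for both problems, the optimum is always at most $\beta^{\alpha(G)}$, and it is at least $\beta^s$ if $\alpha(G)\ge s$.

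It is NP-hard to decide whether a planar subcubic graph on $n_0$ vertices has a stable set of size $k$ (Garey and Johnson 1977). Take $q$ disjoint copies of the graph, and put $s=qk$. The optimum is either at least $\beta^{qk}$ or at most $\beta^{qk-q}$. For fixed $\varepsilon$, some $q$ polynomial in $n_0$ satisfies $\beta^q>\exp((qn_0)^{1-\varepsilon})$. This proves hardness in part ii.

For some $\zeta>0$, it is NP-hard to distinguish subcubic graphs with $\alpha(G)\ge s$ from those with $\alpha(G)\le(1-\zeta)s$ (Berman and Karpinski 1999). Since $\alpha(G)\ge n/4$, we may assume that $s\ge n/4$. Any $c$ with $1<c<\beta^{\zeta/4}$ then proves hardness in part iii. ∎

## 3. AN UPPER BOUND

A standard way to approximate on planar graphs is to delete a small separator and optimize over the pieces (Lipton and Tarjan 1980). This cannot be applied directly to determinants, because one deleted index can have an arbitrarily large effect when $A$ is ill conditioned. We apply it to an upper bound instead.

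For rational $0<t<1$, define

$$\Psi_A(S)=\sum_{R\subseteq N}t^{2|R\triangle S|}\det A[R]\ \ge\ \det A[S].$$

Up to normalization, $\log\Psi_A(S)$ is the softmax extension of Gillenwater, Kulesza and Taskar (2012), evaluated near the incidence vector of $S$. Let $D_S$ be diagonal, with entries $t^2$ on $S$ and $t^{-2}$ elsewhere. Expansion in principal minors gives

$$\Psi_A(S)=t^{2(n-|S|)}\det(A+D_S).\tag{4}$$

**Lemma 3.** *Let $B\subseteq N$ and $A'=A[N\setminus B]$. There is a number $\kappa>0$ such that, for all $S\subseteq N$,*

$$\kappa\,t^{4|B|}\le\frac{\Psi_A(S)}{\Psi_{A'}(S\setminus B)}\le\kappa\,t^{-2|B|}.$$

**Proof.** By (4), the quotient equals $t^{2|B\setminus S|}\det\big((A+D_S)/(N\setminus B)\big)$. We have

$$t^2(A+I)\preceq A+D_S\preceq t^{-2}(A+I).$$

Schur complementation preserves this order and commutes with scalar multiples. The complements have order $|B|$. The result follows with $\kappa=\det\big((A+I)/(N\setminus B)\big)$. ∎

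The next lemma recovers a feasible set from the bound. It uses eigenvalue interlacing, as does the upper bound of Ko, Lee and Queyranne. It also uses conditional expectations in the manner of Deshpande and Rademacher (2010) and Nikolov (2015).

**Lemma 4.** *Suppose that $1\le\lambda_s(A)\le2$. Given an $s$-element set $S$, we can find in polynomial time an $s$-element set $S'$ with*

$$\det A[S']\ge e^{-3tn}\,\Psi_A(S).$$

**Proof.** For disjoint sets $R_0,V$ and positive weights $(y_i)_{i\in V}$,

$$\sum_{X\subseteq V,\ |X|=j}\det A[R_0\cup X]\prod_{i\in X}y_i=\det A[R_0]\;\sigma_j\big(\operatorname{Diag}(y)\,(A/R_0)[V]\big).$$

The right side can be read from a characteristic polynomial. So each average below can be computed in polynomial time, also after some indices have been fixed in or out. By fixing the indices one at a time, we find an outcome that is at least as good as the average.

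Form a random set $R$ from $S$ by changing the membership of each index independently with probability $t/(1+t)$. The expectation of $t^{|R\triangle S|}\det A[R]$ is $(1+t)^{-n}\Psi_A(S)$. We can therefore find $R$ with

$$t^{|R\triangle S|}\det A[R]\ge(1+t)^{-n}\Psi_A(S).\tag{5}$$

Let $j=\big||R|-s\big|$, so that $j\le|R\triangle S|$.

If $|R|=s+j$, interlacing gives $\lambda_i(A[R])\le2$ for $i>s$. Hence the determinants of the $s$-element subsets of $R$ sum to

$$\sigma_s(A[R])\ge\prod_{i\le s}\lambda_i(A[R])\ge2^{-j}\det A[R].$$

If $|R|=s-j$, then $A/R$, padded with zeros, differs from $A$ by a matrix of rank $|R|$. So $\lambda_i(A/R)\ge\lambda_{i+|R|}(A)\ge1$ for $i\le j$. Hence the determinants of the $s$-element supersets of $R$ sum to

$$\det A[R]\;\sigma_j(A/R)\ge\det A[R].$$

Either sum has at most $\binom nj$ terms. Since $\binom nj(2t)^j\le(1+2t)^n$, we can find an $s$-element set $S'$ with

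$$\det A[S']\ge\frac{\det A[R]}{2^j\binom nj}\ge\frac{t^{j}\det A[R]}{(1+2t)^n}.$$

Now apply (5), together with $t^j\ge t^{|R\triangle S|}$ and $(1+t)(1+2t)\le e^{3t}$. ∎

**Proposition.** *Let $F=\emptyset$ and $s\ge1$. Suppose we are given a rational $0<t<1$ and a set $B$ such that every component of $G(A)-B$ has at most $r$ vertices. Then $\mathbf P(\max,\|)$ can be approximated with ratio*

$$\exp\big(3tn+6|B|\log(1/t)\big)$$

*in time $2^r$ times a polynomial in the input size.*

**Proof.** Multiply $A$ by a power of two so that $1\le\lambda_s(A)\le2$. This takes polynomial time and does not change ratios between feasible sets.

By (4), $\Psi_{A'}(S\setminus B)$ is a product over the components of $G(A)-B$. For each component and each cardinality, find the best subset by enumeration. Combining these by dynamic programming over cardinalities gives an $s$-element set $S\subseteq N$ that maximizes $\Psi_{A'}(S\setminus B)$. If $S^*$ is optimal for the original problem, Lemma 3 gives

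$$\Psi_A(S)\ge t^{6|B|}\Psi_A(S^*)\ge t^{6|B|}\det A[S^*].$$

Apply Lemma 4 to $S$. ∎

## 4. THE ALGORITHMS

We now complete the proof of Theorem 2. It is enough to treat a prescribed size $s\ge1$, because for $\mathbf P(\max,\cdot)$ we can try every size.

We may also assume that $F=\emptyset$. All principal minors lie in $[1/K,K]$ for an integer $K$ of polynomial length. Multiply the rows and columns in $F$ by $2^nK$, or divide them by this number for minimization. The support graph is unchanged, and so are the ratios between sets containing $F$. Any set that misses an index of $F$ is now worse than the optimum by a factor of at least $4^n$. This exceeds every ratio achieved below.

### Exact solution

**Lemma 5.** *Let $G$ be connected. If neither $K_{1,d}$ nor the comb with $h$ teeth is a topological minor of $G$, then at most $d^{h+2}$ vertices of $G$ have degree three or more.*

**Proof.** All degrees are less than $d$. If $b$ vertices have degree at least three, we can greedily choose at least $b/d^2$ of them at pairwise distance at least three. The edges at the chosen vertices form a forest. Extend it to a spanning tree, and suppress the vertices of degree two.

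The resulting tree has at least $b/d^2$ vertices. It has no path with $h$ interior vertices, since each interior vertex would have a neighbor off the path, giving a comb. So its diameter is at most $h$, and it has at most $d^h$ vertices. ∎

**Proof of the algorithmic assertion in part i.** The argument is the same for maximization and minimization. Determinants multiply over components, so it suffices to find the optimum for every cardinality in one component $G$.

Let $B$ be the set of vertices of degree at least three, or any single vertex if there are none. By Lemma 5, $|B|$ is bounded. The graph $G-B$ consists of at most $d|B|$ paths, and these meet the neighborhood of $B$ only at their ends.

For a set $S$, let $R$ be the union of those components of the induced graph $G[S]$ that meet $B$. Then $R$ meets each path in an initial segment and a final segment. So there are at most $2^{|B|}(n+1)^{2d|B|}$ candidates for $R$, and we try them all.

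Let $V_R$ consist of the vertices outside $B\cup R$ that have no neighbor in $R$. Then $S\setminus R\subseteq V_R$, and

$$\det A[R\cup X]=\det A[R]\det A[X]\qquad(X\subseteq V_R).$$

The matrix $A[V_R]$ is tridiagonal after reordering, and we use the dynamic program of Al-Thani and Lee on it. An optimal $j$-element subset of the first $i$ indices either omits $i$, or ends with a maximal run $\{l,\dots,i\}$. In the second case its value is the determinant of the run times the optimum for $j-(i-l+1)$ elements among the first $l-2$ indices. This recursion takes polynomial time. ∎

### Bounded treewidth

We keep a short list of partial solutions that represents all the others against every completion. The idea combines rank-based dynamic programming (Bodlaender et al. 2015) with $\varepsilon$-kernels (Agarwal, Har-Peled and Varadarajan 2004). The coordinates come from a barycentric spanner (Awerbuch and Kleinberg 2008).

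**Lemma 6.** *Fix $k$. Let $V\subseteq N$ satisfy $\operatorname{rank}A[V,N\setminus V]\le k$. Given a list $\mathcal X$ of subsets of $V$ and a rational $0<\eta\le1$, we can find in polynomial time a sublist $\mathcal X'$ of size $O(\eta^{-k^2-1})$ such that, for every $Y\subseteq N\setminus V$,*

$$\max_{X\in\mathcal X}\det A[X\cup Y]\le(1+\eta)\max_{X\in\mathcal X'}\det A[X\cup Y].$$

**Proof.** Write $A[V,N\setminus V]=PQ^T$, where $P$ and $Q$ have $k$ columns. Let $P_X$ and $Q_Y$ consist of the indicated rows, and put

$$M_X=P_X^TA[X]^{-1}P_X,\qquad M'_Y=Q_Y^TA[Y]^{-1}Q_Y .$$

A Schur complement, followed by the Cauchy–Binet formula, gives

$$\begin{aligned}\det A[X\cup Y]&=\det A[X]\det A[Y]\det(I-M_XM'_Y)\\&=\det A[X]\det A[Y]\sum_{|J|=|J'|}(-1)^{|J|}\det M_X[J,J']\,\det M'_Y[J',J].\end{aligned}$$

Thus $\det A[X\cup Y]=\langle\varphi(X),\psi(Y)\rangle$, where $\varphi(X)$ has the $D=\binom{2k}k$ coordinates $\det A[X]\det M_X[J,J']$.

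Choose $X_1,\dots,X_l\in\mathcal X$ whose vectors form a basis of the span of $\varphi(\mathcal X)$. Write $\varphi(X)=\sum_i\mu_i(X)\varphi(X_i)$. While some $|\mu_i(X)|$ exceeds two, replace $X_i$ by $X$. Each replacement more than doubles the volume of the basis. The squared volumes are positive rationals of polynomial length, so this stops after polynomially many steps.

Divide the coefficient space into half-open cubes of side $\eta/D$. Let $\mathcal X'$ consist of $X_1,\dots,X_l$ and one set from each occupied cube. Fix $Y$, and let $v$ be the maximum over $\mathcal X'$. If $X'$ is the set kept from the cube of $X$, then

$$\det A[X\cup Y]\le\det A[X'\cup Y]+\frac\eta D\sum_{i=1}^l\det A[X_i\cup Y]\le(1+\eta)v .$$

It remains to count the occupied cubes. Each $\mu_i(X)$ is a polynomial of degree at most $k+1$ in $\det A[X]$ and the $k^2$ entries of $M_X$. Since $|\mu_i(X)|\le2$, the cube of $X$ is determined by $O(1/\eta)$ comparisons of these polynomials with constants. Lowering the constants slightly makes all comparisons strict. By Warren (1968), $h$ polynomials of bounded degree in a fixed number $v_0$ of variables have $O(h^{v_0})$ strict sign patterns. So $O(\eta^{-k^2-1})$ cubes are occupied. ∎

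**Proof of the algorithmic assertion in part ii.** By (G1) and (G2), the treewidth is bounded by a constant $\tau$. Compute a nice tree decomposition (Kloks 1994) of width at most $\tau$, with an empty root bag and a polynomial number $\nu$ of nodes.

For a node $u$, let $V_u$ be the set of vertices that occur in bags below $u$ but not in the bag of $u$. Every neighbor of $V_u$ outside $V_u$ lies in that bag. Hence $\operatorname{rank}A[V_u,N\setminus V_u]\le\tau+1$.

Working upward, we construct a list of subsets of each $V_u$:

* At a leaf, $V_u=\emptyset$, and the list contains only the empty set.
* At a node with one child, $V_u$ gains at most one vertex. Take the child's sets, with and without that vertex.
* At a node with two children, $V_u$ is the disjoint union of their sets. Take all unions of one member from each list.

At every node, apply Lemma 6 with $\eta=\varepsilon/(2\nu)$, separately for each cardinality. At the root, return the best $s$-element set. The lists have size polynomial in $n/\varepsilon$, so the running time is polynomial in the input size and $1/\varepsilon$.

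To bound the ratio, start with an optimal set $S$ and visit the nodes from the leaves upward. When we reach $u$, the set $S\cap V_u$ is in the unpruned list of $u$. By Lemma 6 with $Y=S\setminus V_u$, we can replace it by a retained set of the same size and lose a factor of at most $1+\eta$. This does not alter $S$ in disjoint subtrees. The final set is in the list of the root, and the total loss is at most $(1+\eta)^\nu\le1+\varepsilon$. ∎

### An excluded minor

The loss in the Proposition depends on $n$. The next lemma reduces $n$ to $O(s)$.

**Lemma 7.** *Suppose that $G(A)$ is $\chi$-colorable, and let $0<\delta<1$. Let $U$ consist of the $\min\{n,\lceil\chi s/\delta\rceil\}$ indices with the greatest diagonal entries. Then some $s$-element subset of $U$ has determinant at least $(1-\delta)^s$ times the optimum.*

**Proof.** We may assume that $U\ne N$. Write $A$ as the Gram matrix of vectors $\sqrt{A_{ii}}\,v_i$, where $\|v_i\|=1$. The vectors $v_i$ in a color class are orthonormal, so $\sum_iv_iv_i^T\preceq\chi I$.

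Let $|S|=s$ and $j\in S\setminus U$. Put $R=S\setminus\{j\}$, and let $\Pi$ be the orthogonal projection onto the span of $\{v_i:i\in R\}$. Then

$$\sum_{i\in U}\|\Pi v_i\|^2\le\chi\operatorname{tr}\Pi\le\delta|U| .$$

So some $i\in U$ has $\|\Pi v_i\|^2\le\delta$, and in particular $i\notin R$. For this index,

$$\det A[R\cup\{i\}]\ge(1-\delta)A_{ii}\det A[R]\ge(1-\delta)A_{jj}\det A[R]\ge(1-\delta)\det A[S].$$

At most $s$ such exchanges move an optimal set into $U$. ∎

**Proof of the algorithmic assertion in part iii.** By (G1), the graphs in $\mathcal G$ exclude a fixed minor. Let $\chi$ be the bound on their chromatic number given by (G3). Fix a rational $0<\delta\le1/2$ with $e^{3\delta}\le1+\varepsilon$.

Restrict $A$ to the set $U$ of Lemma 7. This loses a factor of at most $e^{2\delta s}$ and leaves $n\le2\chi s/\delta$ indices. Choose a constant $t$, and then a constant $\eta$, so that

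$$3t+6\eta\log(1/t)\le\frac{\delta^2}{2\chi}.$$

By (G3), we can find a set $B$ of at most $\eta n$ vertices whose deletion leaves components of bounded size. The algorithm of the Proposition then runs in polynomial time and loses a further factor of at most $e^{\delta s}$. The overall ratio is at most $e^{3\delta s}\le(1+\varepsilon)^s$. This completes the proof of Theorem 2. ∎

## 5. REMARKS

In a Gaussian Markov random field, it is $A^{-1}$ that is sparse. Jacobi's identity

$$\det A[S]=\det A\cdot\det A^{-1}[N\setminus S]$$

transfers both theorems to that setting, with $(1+\varepsilon)^{n-s}$ in place of $(1+\varepsilon)^s$. Forced indices are first removed by the scaling of Section 4, which preserves the support of the inverse.

The FPTAS also gives upper bounds for dense matrices. If $M$ is a correlation matrix, Oppenheim's inequality gives $\det A[S]\le\det(A\circ M)[S]$, where $\circ$ is the entrywise product. This is the masking method of Anstreicher and Lee (2004), which Al-Thani and Lee use with tridiagonal $M$. By Theorem 2, the optimum of the masked problem can be bounded above to within a factor $1+\varepsilon$ in polynomial time, for any rational mask of bounded treewidth. We have not tested this computationally.

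Our reductions from SUBSET SUM use entries with polynomially many bits. We do not know whether the pentadiagonal problems are NP-hard with small integer entries, such as those in the constrained instances of Ko, Lee and Queyranne. We have also not classified $\mathbf P(\min,\|)$ over all the classes in Theorem 2. In particular, we leave open its complexity on trees.
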